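\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cR}{\mathcal R}
\newcommand{\sS}{\mathsf S}
\newcommand{\bj}{\mathbf j}
\newcommand{\gn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\step}[1]{\par\smallskip\noindent{\bf Step #1:}}

\begin{document}

\title[Exponential growth for a time-delayed equation]{Exponential growth for a nonlinear time-delayed equation of order four with an arbitrary positive delay}
\author{Claude}
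\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the equation $u_t-\nu u_{xx}+\mu u_{xxxx}+u(x,t-\tau)u_x+a(x)u=0$ on a bounded interval with clamped or hinged ends. Let $\tau,\mu>0$ and $\nu\in\R$ be arbitrary, and let $a$ be any bounded function which is analytic near the endpoints and near one interior point. We construct solutions which grow exponentially, at arbitrarily large rates. Thus the zero solution is not globally attracting and there is no bounded absorbing set, however small the delay and however strong the damping. In contrast, for $\nu>0$ and $a\ge0$ all solutions decay when either the delay or the fourth order term is removed. The growing solutions are asymptotically self-similar, and their profiles solve a nonlinear pantograph equation.
\end{abstract}

\subjclass[2020]{35B40, 35K35, 35R10}
\keywords{Delayed convection, fourth order equation, global stability, self-similar growth}
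\maketitle

\section{Introduction}

Equations of Burgers type in which the convecting velocity is evaluated at an earlier time have been studied for more than twenty years. The delay destroys the cancellation $\int u^2u_x\,dx=0$ behind the energy estimate, and the basic question is whether dissipation still prevails. For the equation
\[
u_t-\nu u_{xx}+u(x,t-\tau)u_x=0,
\]
exponential decay for small $\tau$ was proved by Liu \cite{liu} and, by a different method, by Tang and Wang \cite{tw}; see \cite{sm} for a periodic problem. Zhu \cite{zhu} obtained a result of the same kind for a delayed Kuramoto--Sivashinsky equation. Delayed convection has also been used to regularize the Navier--Stokes equations \cite{bgs}. For dispersive equations with the delay in a linear feedback term, we refer to \cite{cgk,kp}.

Ammari, Chentouf and Smaoui \cite{acs} introduced the fourth order problem
\begin{equation}\label{main}
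\left\{
\begin{array}{ll}
u_t-\nu u_{xx}+\mu u_{xxxx}+u(x,t-\tau)u_x+a(x)u=0, & x\in I=(0,\ell),\ t>0,\\
u=u_x=0, & x\in\{0,\ell\},\ t>0,\\
u(x,s)=v(x,s), & x\in I,\ s\in[-\tau,0].
\end{array}\right.
\end{equation}
They established global well-posedness for $v\in C([-\tau,0];H^2_0(I))$. Under conditions on $\nu$ and $a$, they also proved exponential decay for $\tau<\hat\tau$, where $\hat\tau$ depends on $v$. The case without damping is treated in \cite{acs2}.

There are good reasons to suspect that the restriction on $\tau$, or at least its dependence on $v$, is an artefact of the method. The simulations of \cite{acs} with $a\ge0$ show decay even for $\tau=1$. The linearization at zero does not contain $\tau$. Moreover, for $\nu>0$ and $a\ge0$, all solutions decay if $\tau=0$, and all solutions decay for every $\tau$ if $\mu=0$ (see Corollary \ref{cor}). To our knowledge, no solution of \eqref{main} which fails to decay was known for $\nu>0$ and $a\geq0$.

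We show that global stability nevertheless fails for every positive delay. Let $\ell,\mu,\tau>0$ and $\nu\in\R$, and let $a\in L^\infty(I)$ be analytic near $0$, near $\ell$ and near a point $x_0\in I$. Theorem \ref{thm} provides, for arbitrarily large $\sigma$, a solution of \eqref{main} with
\[
c\,e^{3\sigma t}\le\|u(t)\|_{L^2(I)}\le C e^{3\sigma t},\qquad t\ge0 .
\]
The same holds when the clamped conditions in \eqref{main} are replaced by the hinged conditions $u=u_{xx}=0$. This yields growing periodic solutions of the equation in \cite{zhu} as well. Arbitrarily small delays are known to destabilize wave equations \cite{dlp,np}, but that is a linear spectral effect. Here the effect is purely nonlinear.

The mechanism is as follows. The solution has two plateaus of opposite signs and height of order $e^{3\sigma t}$. They are joined to each other at $x_0$, and to the boundary values, by layers of width $e^{-\sigma t}$. The interior layer is close to a primitive of the biharmonic heat kernel, whose oscillation allows it to change sign three times. One delay later, this function is the velocity field. Its two repelling zeros sustain the plateaus, while its attracting zero creates a thinner copy of the layer.

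To maintain this process, the history has to satisfy infinitely many conditions. We first solve the equation up to a force which decays doubly exponentially and is supported where $u_x\ne0$. We then transfer this force to the history by solving the equation for its delayed term. The proof uses Levinson's theorem \cite{east}, finite rank stabilization \cite{son,tri}, and repeated differentiation as in the theory of the pantograph equation \cite{km}. The assembly of the layers is in the spirit of gluing constructions such as \cite{dmw}, and the last step is related to motion planning in Gevrey classes \cite{lmr}.

Section 2 constructs the profiles of the layers. Section 3 is concerned with the linearized problem. The main theorem is stated and proved in Section 4, and Section 5 lists some open questions.

\section{Existence of self-similar profiles}

The substitution $u(x,t)=\mu\hat u(x,\mu t)$ replaces $(\mu,\nu,a,\tau)$ by $(1,\nu/\mu,a/\mu,\mu\tau)$, so we take $\mu=1$ throughout the construction. We put $d=2$ in the clamped case and $d=1$ in the hinged case. For $0<q<1$, let
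\[
\sigma=\tau^{-1}\log(1/q),\qquad k=k(t)=e^{\sigma t},\qquad\text{so that}\quad k(t-\tau)=qk(t).
\]
When $k^3V(k(x-x_0))$ is inserted in \eqref{main}, the leading terms, of order $k^7$, cancel if
\begin{equation}\label{prof}
V''''(y)+q^3V(qy)V'(y)=0 .
\end{equation}
The linearization of \eqref{prof} involves the operators
\[
L_Vw=w''''+q^3V(qy)w',\qquad (K_Vw)(y)=q^3V'(y)w(qy).
\]

The derivative of a profile solves an equation of the form
\begin{equation}\label{ode}
W'''=p(y)W .
\end{equation}
We call $(W,W',W'')$ the \emph{jet} of $W$. Let $\mathcal C\subset\R^3$ be the set of vectors whose components are all $\ge0$ or all $\le0$. We shall use two elementary facts.
\begin{itemize}
\item Where $p\ge0$, a jet in $\mathcal C$ stays in $\mathcal C$ as $y$ increases. If $p\ge0$ on a right half-line, the jet of a nonzero solution tending to $0$ at $+\infty$ never meets $\mathcal C$ there.
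\item Where $p\le0$, the sign pattern $(+,-,+)$ is preserved as $y$ decreases.
\end{itemize}
Set $\omega=e^{2\pi i/3}$, $e_1=(1,1,1)$ and $e_\omega=(1,\omega,\omega^2)$.

\begin{lemma}\label{wkb}
Let $p\in C^2(J)$ be real and without zeros on an interval $J$. Let $\rho$ be its real cube root, let $S'=\rho$, and put
\[
\varepsilon=\sup_J|p'||p|^{-4/3}+\int_J\big(|p''||p|^{-4/3}+|p'|^2|p|^{-7/3}\big)\,dy .
\]
If $\varepsilon$ is smaller than an absolute constant, the real solutions of \eqref{ode} are linearly parametrized by $(A,B)\in\R\times\mathbb C$ in such a way that
\[
Y:=(\rho W,W',W''/\rho)=Ae^{S}\big(e_1+O(\varepsilon)\big)+\re\big[Be^{\omega S}\big(e_\omega+O(\varepsilon)\big)\big]\quad\text{on }J,
\]
with absolute implied constants.
\end{lemma}

\begin{proof}
We have $Y'=\rho\,(Y_2,Y_3,Y_1)+(\rho'/\rho)(Y_1,0,-Y_3)$. In the basis $e_1,e_\omega,\bar e_\omega$, the first matrix is $\rho\operatorname{diag}(1,\omega,\bar\omega)$ and the second has zero diagonal. A substitution $Y=(1+\rho'\rho^{-2}M)\hat Y$, with a constant matrix $M$, removes the second matrix and leaves a remainder of $L^1$ norm $O(\varepsilon)$. The differences of the real parts of the diagonal entries do not change sign. Hence Levinson's integral equations \cite[Chapter 1]{east} have kernels bounded by $1$, and they are solved by contraction.
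\end{proof}

In particular, for $p=y^d$ the solutions which tend to zero at $+\infty$ form a plane, and they decay faster than any exponential.

\begin{lemma}\label{sign}
Let $p=y$ or $p=y^2$, and let $W\not\equiv0$ be a decaying solution of \eqref{ode} on $[0,\infty)$. Then $W$ has infinitely many zeros, all simple. If $z\ge0$ and $W(z)W'(z)=0$, then $\int_z^yW\ne0$ for $z<y\le\infty$.
\end{lemma}

\begin{proof}
The classical quantity $F=WW''-W'^2/2$ satisfies $F'=pW^2$ and $F(\infty)=0$, so $F<0$. Thus the zeros are simple and $|W|^{1/2}$ is concave where $W\neq0$. A positive concave function on a half-line cannot tend to zero, so there is no last zero.

Let $v=\int_z^yW$. We may assume $W(z),W'(z)\ge0$, and then $W''(z)<0$ because the jet avoids $\mathcal C$. The function $E=vv'''-v'v''-pv^2/2$ satisfies
\[
E(z)=0,\qquad E'=-v''^2-p'v^2/2 .
\]
Hence $E<0$ on $(z,\infty]$, which excludes $v(\infty)=0$. At a first zero $y>z$ of $v$ we would have $W\le0$ and $WW'=-E>0$, and also $W''(y)=W''(z)-\int_z^yp'v<0$. The jet would then lie in $\mathcal C$, which is impossible.
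\end{proof}

\begin{proposition}\label{profiles}
There are arbitrarily small $q>0$ with the following properties.
\begin{enumerate}
\item[(a)] Equation \eqref{prof} has a solution $V_0$ on $\R$ with $V_0'(0)\ne0$ and with limits $\beta_\pm=V_0(\pm\infty)$ satisfying $\beta_-<0<\beta_+$.
\item[(b)] The solutions of $L_{V_0}w=0$ with $w'=O(e^{|y|})$ form the plane $\operatorname{span}\{1,V_0\}$. The formal adjoint of $L_{V_0}$ annihilates a plane $\Psi$ of functions which, with their first four derivatives, are $O(e^{-|y|})$. The form $\int_\R\psi\,K_{V_0}w\,dy$ is nondegenerate on $\Psi\times\operatorname{span}\{1,V_0\}$.
\item[(c)] Equation \eqref{prof} has a solution $V_*$ on $[0,\infty)$ which satisfies the boundary conditions at $0$, has $V_*^{(d)}(0)\ne0$, and is negative on $(0,\infty]$.
\item[(d)] Both profiles satisfy $|V^{(n)}(y)|\le C^nn!\,e^{-|y|}$ for all $n\ge1$.
\end{enumerate}
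\end{proposition}

\begin{proof}
\step{1} \emph{The limiting profile.} Let $E_\pm\subset\R^3$ be the planes of jets at $0$ of the solutions of $W'''=yW$ which decay at $\pm\infty$. By Fourier transformation, $E_+\cap E_-$ is spanned by the jet $\bj_0$ of
\[
W_0(y)=c_0\int_0^\infty e^{-\xi^4/4}\cos(y\xi)\,d\xi .
\]
Choose $c_0>0$ so that $|\bj_0|=1$. Let $z_1<z_2<\cdots$ be the positive zeros of $W_0$, and let $G(y)=\int_0^yW_0$. This function is odd. By Lemma \ref{sign}, $G>0$ on $(0,\infty]$ and $G>G(z_2)$ on $(z_2,\infty]$. Consequently, if $y_*$ belongs to a small compact interval $J_*\subset(z_1,z_2)$ close to $z_2$, then $G-G(y_*)$ has exactly three zeros. They are simple, $y_*$ is the middle one, and the limits at $\pm\infty$ are nonzero.

Let $\mathcal B$ be the closed ball of small radius $\delta$ about $W_0$ in the space of $C^1$ functions with norm $\sup e^{|y|}(|W|+|W'|)$. For $W\in\mathcal B$ and $y_*\in J_*$, put
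\begin{equation}\label{Pp}
P(\xi)=\frac1{W(y_*)}\int_{y_*}^{y_*+\xi}W,\qquad p(y)=q^{-1}P(qy).
\end{equation}
Then $P'(0)=1$, and $P$ has three zeros $\xi_-<0<\xi_+$. It is positive on $(0,\xi_+)$ and negative on $(\xi_+,\infty]$. Uniformly in $W$ and $y_*$,
\[
|P(\xi)|\asymp\min\big(1,\operatorname{dist}(\xi,\{\xi_-,0,\xi_+\})\big),\qquad |P'|+|P''|\le Ce^{-|\xi|},
\]
and $p(y)\to y$ locally uniformly as $q\to0$. We look for $(W,q,y_*)$ such that $W'''=pW$. The reflection $y\mapsto-y$ replaces $p$ by $-p(-y)$, which has the same properties. It therefore suffices to describe the half-line $y\ge0$.

\step{2} \emph{The decaying solutions.} Fix a large $R$ and let $q$ be small. Lemma \ref{wkb} applies, with $\varepsilon=O(R^{-4/3})$ and $|\rho|\ge5$, on
\[
J=[R,\ \xi_+/q-R]\qquad\text{and}\qquad J'=[\xi_+/q+R,\ \infty).
\]
On the two remaining intervals $p$ and $p'$ are bounded, so the size of a jet changes across them by a bounded factor. The constants below may depend on $R$, except for those in $O(\varepsilon)$.

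On $J'$ we have $\rho<0$. Up to a factor there is thus a single solution $W_+$ of \eqref{ode} which decays at $+\infty$, and we take its jet to have the signs $(+,-,+)$ on $[\xi_+/q,\infty)$. This jet avoids $\mathcal C$ on $[0,\xi_+/q]$. Normalize $W_+$ so that its jet $\bj_+$ at $0$ has length $1$.

On $J$, take $S(R)=0$ and denote by $S_1$ the value of $S$ at the right end. Since the jet there is not in $\mathcal C$, the coefficients of $W_+$ satisfy
\begin{equation}\label{AB}
|A|\le C|B|e^{-3S_1/2},\qquad |B|\asymp1 .
\end{equation}
As $|\rho|\le Cy^{1/3}$, it follows that
\begin{equation}\label{dec}
|W_+|+|W_+'|+|W_+''|\le Ce^{-2y},\qquad y\ge0 .
\end{equation}
By \eqref{dec} and uniqueness, $\bj_+$ depends continuously on $(W,q,y_*)$. Also by \eqref{dec}, its distance to $E_+$ tends to zero uniformly as $q\to0$. Define $W_-$ and $\bj_-$ in the same way on the negative half-line.

\step{3} \emph{Two phases.} Let $\tilde E_\pm$ be the plane spanned by $\bj_\pm$ and $E_\pm\cap\bj_\pm^\perp$. These planes tend to $E_\pm$ as $q\to0$. Their intersection is therefore spanned by a unit vector $\tilde\bj$, continuous in the parameters, which tends to $\bj_0$.

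Put $\zeta(Y)=Y_1+\bar\omega Y_2+\bar\omega^2Y_3$. The kernel of $\zeta$ in $\R^3$ is $\R e_1$, so $|\zeta(Y)|\ge c|Y|$ outside $\mathcal C$. In particular $\zeta$ is injective on $E_+$, and hence on $\tilde E_+$. With $\hat\rho=\max(1,\rho)$, the function
\[
\zeta_+(y)=\zeta(\hat\rho W_+,W_+',W_+''/\hat\rho)
\]
has no zeros on $[0,\xi_+/q]$ and has positive imaginary part at $\xi_+/q$. Take its argument in $(0,\pi)$ at that point and continue it to $y=0$. On $J$ we have $\zeta_+=\frac32Be^{\omega S}(1+O(\varepsilon))$, while $\zeta_+'/\zeta_+$ is bounded on the two end intervals. Using a fixed branch of the argument near $\zeta(\bj_0)$, define
\[
\Theta_+=\arg\zeta(\tilde\bj)-\arg\zeta_+(0),
\]
and define $\Theta_-$ by reflection. These functions of the parameters are continuous, $\Theta_\pm\in2\pi\Z$ implies $\bj_\pm=\tilde\bj$, and
\begin{equation}\label{phase}
\Theta_\pm=q^{-4/3}\mathcal I_\pm(W,y_*)+O(1),\qquad
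\mathcal I_\pm=\frac{\sqrt3}2\Big|\int_0^{\xi_\pm}|P|^{1/3}d\xi\Big| .
\end{equation}

\step{4} \emph{The fixed point.} For $W=W_0$, raising the level $G(y_*)$ enlarges the right lobe of $|G-G(y_*)|$ and shrinks the left one. So $\mathcal I_+/\mathcal I_-$ is strictly monotone in $y_*$, and
\[
(q,y_*)\longmapsto\vartheta=q^{-4/3}(\mathcal I_+,\mathcal I_-)(W_0,y_*)
\]
is a homeomorphism of $(0,\infty)\times J_*$ onto a sector of the plane. Choose $\mathbf n\in\Z^2$ and $\epsilon>0$ so that the discs $D_n=\{|\vartheta-2\pi n\mathbf n|\le\epsilon n\}$, $n\in\mathbb N$, lie in this sector. By \eqref{phase}, $\Theta=(\Theta_+,\Theta_-)$ satisfies $|\Theta-\vartheta|\le\epsilon n$ on $\mathcal B\times D_n$ if $\delta$ is small and $n$ is large.

Let $\tilde W=\varphi W_++(1-\varphi)W_-$, where $\varphi$ is smooth, equals $0$ for $y\le0$ and equals $1$ for $y\ge1$. Let $\Pi$ be the radial retraction onto $\mathcal B$. By \eqref{dec},
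\[
(W,\vartheta)\longmapsto(\Pi\tilde W,\ 2\pi n\mathbf n+\vartheta-\Theta)
\]
is a continuous compact map of $\mathcal B\times D_n$ into itself. It has a fixed point by Schauder's theorem. There $\Theta=2\pi n\mathbf n$, so $\bj_+=\bj_-=\tilde\bj$ and $\tilde W=W_+=W_-$. As $n\to\infty$ we have $q\to0$, and \eqref{dec} shows that $\tilde W\to W_0$ in norm. For large $n$ the retraction is therefore inactive, and $W=\tilde W$ solves $W'''=pW$.

Now put $\hat y=y_*/(1-q)$ and $V_0(y)=-q^{-4}P(y+q\hat y)$. Then
\begin{equation}\label{V0}
q^3V_0(qy)=-p(y+\hat y),\qquad V_0'(y)=-q^{-4}W(y+\hat y)/W(y_*).
\end{equation}
Since $W(\hat y)\neq0$ for small $q$, this proves (a).

\step{5} \emph{Nondegeneracy.} Every solution of \eqref{ode} which is $O(e^{|y|})$ is a multiple of $W$, by Lemma \ref{wkb} on $J'$. This gives the first assertion of (b).

If $\psi'''=-p\psi$, then $[\psi,W]=\psi W''-\psi'W'+\psi''W$ is constant. The solutions $\psi$ which decay at $+\infty$ form a plane, on which $[\psi,W]=0$, and the same is true at $-\infty$. Hence both planes equal $\{[\psi,W]=0\}$. After translation by $\hat y$, this is the plane $\Psi$. In view of \eqref{V0}, we must show that, for small $q$, no nonzero $\psi$ with $[\psi,W]=0$ satisfies
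\begin{equation}\label{deg}
\int_\R\psi W\phi(qy)\,dy=0\qquad\text{for both }\phi=1\text{ and }\phi=P .
\end{equation}

Suppose that such $\psi$ exist along a sequence $q\to0$, with jets of length $1$ at $0$. Let $\tilde A,\tilde B=O(1)$ be the coefficients of $\psi$ on $J$, given by Lemma \ref{wkb} with $-\rho$ and $-S$ in place of $\rho$ and $S$. Put $\Delta=e^{-3S/2}+e^{-3(S_1-S)/2}$. Multiplying the expansions and using \eqref{AB}, we find on $J$
\begin{align*}
-2\rho^2\psi W&=\re(B\tilde B)+\re\big(B\overline{\tilde B}e^{i\sqrt3S}\big)+O(\varepsilon|B\tilde B|)+O(\Delta),\\
0=-\tfrac23[\psi,W]&=\re(\omega^2B\tilde B)+O(\varepsilon|B\tilde B|)+O(\Delta).
\end{align*}
Let $\gamma_+=-\frac12\re(B\tilde B)$. The second identity at $S=S_1/2$ gives $|B\tilde B|\le4|\gamma_+|+o(1)$.

We now use the first identity to integrate $\psi W\phi(qy)$ over $J$. The oscillatory term contributes $O(1)$ by an integration by parts, because $\phi(qy)/p$ is bounded and has bounded variation on $J$. The term $O(\Delta)$ also contributes $O(1)$. So does the rest of the half-line: the product of the sizes of the two jets is bounded at both ends of $J$ and decays exponentially on $J'$. Therefore
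\[
q^{1/3}\int_0^\infty\psi W\phi(qy)\,dy=\gamma_+\Big(\int_0^{\xi_+}|P|^{-2/3}\phi\,d\xi+O(\varepsilon)\Big)+o(1).
\]
The same formula holds on the negative half-line, with a number $\gamma_-$. Thus \eqref{deg} becomes
\[
\left[\begin{pmatrix}
\int_0^{\xi_+}|P|^{-2/3}&\int_{\xi_-}^0|P|^{-2/3}\\[1mm]
\int_0^{\xi_+}|P|^{1/3}&-\int_{\xi_-}^0|P|^{1/3}
\end{pmatrix}+O(\varepsilon)\right]\binom{\gamma_+}{\gamma_-}=o(1).
\]
The four integrals lie between fixed positive constants. For large $R$ the matrix is therefore uniformly invertible, so $\gamma_\pm\to0$ and $\tilde B\to0$ on both sides. A subsequence of the $\psi$ then converges to a nonzero solution $\psi_0$ of $\psi'''=-y\psi$ which decays at both ends. The nonzero functional $[\psi_0,\cdot]$ vanishes on $E_++E_-=\R^3$, a contradiction. This proves (b).

\step{6} \emph{The boundary profile.} On the plane of decaying solutions of \eqref{ode} with $p\geq0$, the map $W\mapsto(W(0),W'(0))$ is injective, since the jets avoid $\mathcal C$. Let $W_*$ be the decaying solution of $W'''=y^dW$ for which this pair is $(0,2)$ if $d=2$, and $(1,0)$ if $d=1$. By Lemma \ref{sign}, $\int_0^\xi W_*\asymp\min(\xi,1)^d$.

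Consider functions $W$ on $[0,\infty)$ with the same pair of values at $0$, lying in a small ball about $W_*$ for the norm of Step 1. Put $P(\xi)=\int_0^\xi W\asymp\min(\xi,1)^d$ and $p=q^{-d}P(qy)$. For all small $q$, Lemma \ref{wkb} applies on $[R,\infty)$. Let $\tilde W$ be the decaying solution of \eqref{ode} with the prescribed pair of values. Then $\tilde W''(0)$ is bounded uniformly, since otherwise the jet at $y=1$ would lie in $\mathcal C$. So $\tilde W$ satisfies \eqref{dec}.

Schauder's theorem gives $W=\Pi\tilde W$, where $\Pi$ now retracts onto the new ball. At these fixed points $W''$ is uniformly bounded. Hence $p\to y^d$ locally uniformly, and $\tilde W\to W_*$ in norm, as $q\to0$. Thus $W=\tilde W$ for all small $q$, and $V_*=-q^{-3-d}P$ satisfies (c).

\step{7} \emph{Derivatives.} Suppose that $|V|\le C_0$ and $|V^{(l)}|\le C_0C^ll!\,e^{-|y|}$ for $1\le l\le n+3$. Differentiating \eqref{prof} $n$ times gives $|V^{(n+4)}|\le C_0^2C^{n+1}(n+2)!\,e^{-|y|}$. Taking $C^3\ge C_0$, we obtain (d) by induction.
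\end{proof}

\section{The linearized problem}

From now on we fix a number $q\le2^{-12}$ given by Proposition \ref{profiles}, and a point $x_0\in I$. Put $x_1=0$, $x_2=\ell$, and
\[
\Omega_0=\R,\quad\Omega_1=(0,\infty),\quad\Omega_2=(-\infty,0),\qquad y_i=k(t)(x-x_i),\qquad\partial=k^{-1}\partial_x .
\]
The functions $V_1(y)=\lambda_1^3V_*(\lambda_1y)$ and $V_2(y)=-\lambda_2^3V_*(-\lambda_2y)$ solve \eqref{prof}. Choose $\lambda_1,\lambda_2>0$ so that $V_1(\infty)=\beta_-$ and $V_2(-\infty)=\beta_+$. Let $\zeta_0+\zeta_1+\zeta_2=1$ be a smooth partition of unity on $[0,\ell]$ such that $\zeta_i=1$ near $x_i$, $\operatorname{supp}\zeta_1\subset[0,x_0)$ and $\operatorname{supp}\zeta_2\subset(x_0,\ell]$. Our approximate solution is $k^3U$, where
\[
U(x,t)=\sum_{i=0}^2\zeta_i(x)V_i(y_i).
\]
The principal part of the linearized equation is
\[
\cD w=k^{-4}w_t+\partial^4w+q^3U(t-\tau)\,\partial w+q^3(\partial U)\,w(t-\tau),
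\]
always taken with the boundary conditions.

We have $(y\partial_y)^j=\sum_{n\le j}s_{jn}y^n\partial_y^n$ with $0\le s_{jn}\le j^j/n!$. Hence Proposition \ref{profiles}(d) gives, for every sufficiently small $\kappa>0$,
\begin{equation}\label{gev}
\big|(y\partial_y)^j\partial_y^l\big(V_i-V_i(\pm\infty)\big)\big|\le C^{j+1}j!^2e^{-4\kappa|y|/q},\qquad \pm y\ge0,\quad l\le4,\quad j\ge0 .
\end{equation}
A function will be called \emph{Gevrey} if its $j$th derivative is bounded by $C^{j+1}j!^2$ for all $j$. Choose $r>0$ so that on
\[
\Gamma_i=\{y\in\Omega_i:\ 0<|y|<r\}
\]
we have $|V_i'|\ge c|y|$ at a clamped end, and $|V_i'|\ge c$ in the other cases.

\subsection{The equation in a single layer}

Write $\langle y\rangle=(1+y^2)^{1/2}$. Let $H_0=L^2(\R,e^{-2\kappa\langle y\rangle}dy)$, and let $H_i=L^2(\Omega_i,e^{2\kappa\langle y\rangle}dy)$ for $i=1,2$. Let $L_i=L_{V_i}$, with domain the weighted space $H^4$ with the boundary conditions, and let $K_i=K_{V_i}$. Then $L_i$ is sectorial, $K_i$ is bounded, and the product of $K_i$ with a resolvent of $L_i$, in either order, is compact. Adjoints refer to the unweighted pairing.

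Let $\varpi$ denote the weight and $b=q^3V_i(qy)$. At infinity, $-(b\varpi)'/(2\varpi)$ tends to $\kappa q^3|\beta_\pm|>0$, whereas the fourth order term produces a loss $O(\kappa^2)$. If $\kappa$ is fixed small enough, integration by parts therefore gives
\[
\re(L_iw,w)_{H_i}\ge c\|w\|_{H_i}^2-C\int_{|y|\le C}|w|^2dy .
\]
So $L_i$ is Fredholm of index zero, and its spectrum in $\{\re\lambda\le0\}$ consists of finitely many eigenvalues of finite multiplicity. We also require $4\kappa<q|\beta_\pm|^{1/3}$.

By a \emph{feedback} we mean a finite sum $w\mapsto\sum\varphi_n\int\psi_nw\,dy$ with real Gevrey functions $\varphi_n\in C_c^\infty(\Gamma_i)$ and $\psi_n\in C_c^\infty(\Omega_i)$.

\begin{lemma}\label{feed}
{\rm(i)} There is $\alpha\in(3/2,2)$ such that $L_i+zK_i$ is invertible for $|z|=q^{-\alpha}$ and $i=0,1,2$.

{\rm(ii)} There are feedbacks $F_i,\hat F_i$ such that, with $\tilde L_i=L_i+F_i$ and $\tilde K_i=K_i+\hat F_i$, the spectrum of $\tilde L_i$ lies in $\{\re\lambda>0\}$ and the spectral radius of $\tilde L_i^{-1}\tilde K_i$ is less than $q^2$.
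\end{lemma}

\begin{proof}
(i) By the analytic Fredholm theorem, it suffices to find one invertible operator in each family. Let $L_1w=0$. For a suitable constant $c$, the function $W=w'-cV_1'$ is a decaying solution of \eqref{ode}, with $p\ge0$ and $W(0)=W'(0)=0$. Thus $w=cV_1$, and $c=0$ because $V_1\notin H_1$. So $L_1$ is invertible, and likewise $L_2$.

By Proposition \ref{profiles}(b), $L_0$ has kernel $\operatorname{span}\{1,V_0\}$ and cokernel $\Psi$. The Lyapunov--Schmidt reduction of $L_0+zK_0$ is $zM+O(z^2)$ with an invertible $2\times2$ matrix $M$. Hence $L_0+zK_0$ is invertible for small $z\ne0$.

(ii) We omit the index $i$ and use the following standard fact \cite{son,tri}. Let $\Sigma=\bar\Sigma$ be a finite set of isolated eigenvalues of finite multiplicity of a real closed operator. Let $\mathcal V$ be a real subspace which is not annihilated by any adjoint eigenvector with eigenvalue in $\Sigma$. Then, by adding a bounded real operator of finite rank with range in $\mathcal V$, one can move $\Sigma$ to any prescribed real number without creating other spectrum. This is the Hautus test and the pole shifting theorem, applied on the spectral subspace of $\Sigma$.

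Let $\mathcal V$ consist of the Gevrey functions in $C_c^\infty(\Gamma)$. An eigenfunction of $L^*$ cannot vanish on $\Gamma$, by uniqueness for ordinary differential equations. This gives $F$. By density, a small perturbation makes the functions $\psi_n$ Gevrey and compactly supported.

Next apply the same fact to the compact operator $\tilde L^{-1}K$ and the subspace $\tilde L^{-1}\mathcal V$. An obstruction at an eigenvalue $\lambda\neq0$ would give $\psi\ne0$ which vanishes on $\Gamma$ and satisfies $K^*\psi=\lambda\tilde L^*\psi=\lambda L^*\psi$. Here
\[
(K^*\psi)(y)=q^2V'(y/q)\psi(y/q),
\]
and the zeros of the analytic function $V'$ are isolated. So if $\psi$ vanishes for $|y|<r'$, it vanishes for $|y|<r'/q$. Hence $\psi=0$. We can therefore move all eigenvalues of modulus at least $q^2$ to $0$, and perturb as before.
\end{proof}

Let $\sS$ be the shift $w(t)\mapsto w(t-\tau)$ at fixed $y$. On functions of $t$ with values in $H_i$ we use the norm $\|w\|_\alpha=\sup_tk^\alpha\|w(t)\|_{H_i}$, for which $q^\alpha\sS$ is an isometry. In terms of the fast time $s=k^4/(4\sigma)$ we have
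\[
k^{-4}\partial_t=\partial_s,\qquad(\sS w)(s)=w(q^4s),\qquad\partial_s\sS=q^4\sS\partial_s .
\]
For $f$ vanishing when $t\le0$, let $\cR_if$ be the solution of
\[
\partial_sw+\tilde L_iw+\tilde K_i\sS w=f
\]
which vanishes when $t\le0$. Put $m_0(y)=\langle y\rangle^{-5/4}$ and $m_1(y)=m_2(y)=e^{-2\kappa|y|}$.

\begin{lemma}\label{model}
We have $\|\cR_if\|_\alpha\le C\|f\|_\alpha$ and
\begin{equation}\label{slow}
\|\cR_if-(\tilde L_i+\tilde K_i\sS)^{-1}f\|_\alpha\le C\|\partial_sf\|_\alpha .
\end{equation}
If $|f|\le k^{-\alpha}m_i$, then for $l\le3$
\[
|\partial_y^l\cR_if|\le Ck^{-\alpha}e^{-\kappa|y|}\quad(i=1,2),\qquad
|\partial_y^l\cR_0f|\le Ck^{-\alpha}\quad\text{for }|y|\le\ell k .
\]
\end{lemma}

\begin{proof}
Let $\cG$ be convolution in $s$ with the exponentially decaying analytic semigroup $e^{-s\tilde L_i}$. It is bounded for $\|\cdot\|_\alpha$ and commutes with $\partial_s$. With the same polynomial weight in $s$, it maps bounded functions to H\"older functions and H\"older functions to $C^1$ functions \cite[Section 4.3]{pazy}. Now
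\[
\cR_if=\cG f-\cR_i\tilde K_i\sS\cG f .
\]
Iterating this identity $2n$ times reduces the first estimate to a right-hand side with $n$ bounded derivatives in $s$. For such a right-hand side,
\[
(\partial_s+\tilde L_i+q^{4j}\tilde K_i\sS)\,\partial_s^jw=\partial_s^jf,\qquad j\le n .
\]
Choose $n$ so that $q^{4n}\|\cG\tilde K_i\sS\|<1$. This bounds $\partial_s^nw$. Each operator $\tilde L_i+q^{4j}\tilde K_i\sS$ has a bounded inverse, given by a Neumann series, by Lemma \ref{feed}(ii). So we bound $\partial_s^jw$ successively for $j=n-1,\dots,0$. All these operators are causal, so the argument may be carried out on bounded time intervals, where the norms are finite.

The difference in \eqref{slow} equals $-\cR_i(\tilde L_i+q^4\tilde K_i\sS)^{-1}\partial_sf$, which proves \eqref{slow}.

The semigroup maps $H_i$ into the weighted space $C^3$ with norm $O(s^{-7/8}e^{-cs})$. Since $w=\cG(f-\tilde K_i\sS w)$, we obtain the pointwise bounds for $i=1,2$, and $|\partial_y^lw|\le Ck^{-\alpha}e^{\kappa|y|}$ for $i=0$.

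To improve the latter on $y>0$, multiply $w$ by a cutoff which vanishes for $y\le0$ and equals $1$ for $y\ge1$. By \eqref{gev}, the product solves $(\partial_s+\partial_y^4+b\partial_y)v=\tilde f$, where $b=q^3\beta_+>0$, $\tilde f$ is supported in $y\ge0$, and $|\tilde f|\le Ck^{-\alpha}m_0$. The fundamental solution satisfies
\[
|\partial_y^l\mathcal K(y,s')|\le C{s'}^{-(l+1)/4}\exp\big(-|y-bs'|/{s'}^{1/4}\big).
\]
In Duhamel's formula, for $s'\le1$ we use its $L^1_y$ norm. For $1\le s'\le s/2$ we use $m_0\in L^1$ and $\sup_y\int_1^\infty|\partial_y^l\mathcal K|\,ds'<\infty$. For the remaining $s'$ the kernel is $O(e^{-cs^{3/4}})$, because its first argument is at most $\ell k=O(s^{1/4})$. The half-line $y<0$ is symmetric.
\end{proof}

\subsection{The equation on the whole interval}

Put $m=m_0(y_0)+m_1(y_1)+m_2(y_2)$, and note that $m\ge ck^{-5/4}$ on $I$. Let $\mathcal U_i$ be the finite dimensional space spanned by the ranges of $F_i$ and $\hat F_i$. We use three Banach spaces of functions which vanish for $t\le T'$, where $T'$ is large. Their norms are
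\[
\|w\|_X=\sup_{x,t}k^\alpha\sum_{l\le3}|\partial^lw|,\qquad
\|f\|_Y=\sup_{x,t}k^\alpha\frac{|f|}m,\qquad
\|h\|_Z=\sum_{i=0}^2\|h_i\|_\alpha ,
\]
where $h=(h_0,h_1,h_2)$ and $h_i(t)\in\mathcal U_i$. We identify $h$ with the function $\sum_ih_i(t)(y_i)\in Y$.

Define $\cF:X\to Z$ by $(\cF w)_i=(F_i+\hat F_i\sS)w$, where $w$ is expressed in the variables $(y_i,t)$. Let $\cR f$ be the solution of $(\cD+\cF)w=f$ which vanishes for $t\le T'$. It exists and is unique by the method of steps.

\begin{lemma}\label{glue}
The operator $\cR:Y\to X$ is bounded uniformly for large $T'$. For $h\in Z$,
\begin{equation}\label{tri}
\|(\cF\cR h)_i-(F_i+\hat F_i\sS)\cR_ih_i\|_\alpha\le o(1)\|h\|_Z+
\begin{cases}0,&i=0,\\ C\|h_0\|_\alpha,&i=1,2,\end{cases}
\end{equation}
where $o(1)\to0$ as $T'\to\infty$.
\end{lemma}

\begin{proof}
Let $f=f_0+f_1+f_2$ with $|f_i|\le A_ik^{-\alpha}m_i(y_i)$, and extend $f_i$ by zero to $\Omega_i$. Fix $\varphi\in C_c^\infty(\R)$ equal to $1$ near $0$. The function
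\[
w_0=\big(1-\varphi(y_1)-\varphi(y_2)\big)\cR_0f_0
\]
satisfies the boundary conditions. By \eqref{gev} and Lemma \ref{model},
\[
(\cD+\cF)w_0=f_0+e_1+e_2+O(A_0k^{-\alpha-3}),\qquad|e_i|\le CA_0k^{-\alpha}m_i(y_i).
\]
Here $e_i$ collects the terms produced near $x_i$ by the cutoff, by the feedback and by the difference between $U$ and $V_0$. The remainder consists of $k^{-4}\sigma y\partial_y\cR_0f_0$, which comes from differentiating in $t$ at fixed $x$, and of exponentially small terms.

For $i=1,2$, put $w_i=\zeta_i\cR_i(f_i-e_i)$. This function decays exponentially away from $x_i$. Hence $w=w_0+w_1+w_2$ satisfies
\[
\|w\|_X\le C\textstyle\sum A_i,\qquad|(\cD+\cF)w-f|\le Ck^{-\alpha-3}\sum A_i .
\]
The error has norm $O(k(T')^{-7/4}\sum A_i)$ in $Y$. The choice $f_i=fm_i/m$ and a Neumann series give the bound for $\cR$. The choice $f_i=h_i$ then gives \eqref{tri}.
\end{proof}

We next estimate time derivatives, which are taken at fixed $x$ in $X$ and $Y$, and in $\mathcal U_i$ for $Z$. In each space put
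\[
\gn v=\sum_{j\ge0}\frac{\|v^{(j)}\|}{M_j},\qquad v^{(j)}=\partial_t^jv,\qquad M_j=\Lambda^jj!^2 .
\]
Call a bounded operator $\mathcal T$ \emph{tame} if
\[
\sum_jM_j^{-1}\|(\mathcal Tv)^{(j)}-\mathcal Tv^{(j)}\|\le o(1)\gn v\qquad\text{as }\Lambda\to\infty .
\]
Products of tame operators are tame, and a tame operator has norm at most $\|\mathcal T\|+o(1)$ for $\gn\cdot$. For $l<j$ we have
\begin{equation}\label{binom}
\binom jl\frac{(j-l)!^2}{M_j}\le\frac{\Lambda^{l-j}}{(l+1)M_l}.
\end{equation}
So $\mathcal T$ is tame if its $n$-fold commutator with $\partial_t$ has norm at most $C^{n+1}n!^2$. This applies to $\cF$, to the inclusion $Z\subset Y$, and to multiplication by Gevrey functions of $t$.

\begin{lemma}\label{tame}
The operator $\cR:Y\to X$ is tame.
\end{lemma}

\begin{proof}
We first show that $w=\cR f$ satisfies
\begin{equation}\label{grad}
\|\partial w\|_Y\le C\big(\varrho\|f\|_Y+\varrho^{-1}\|w_t\|_X\big)\qquad\text{for all }\varrho\ge1 .
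\end{equation}
At times when $k^2\le\varrho$, this follows from Lemma \ref{glue} and $m\ge ck^{-5/4}$. At the other times, on either side of $x_0$, the equation and \eqref{gev} give
\[
|(\partial^3+q^3\beta_\pm)\partial w|\le Ck^{-\alpha}m\big(\|f\|_Y+k^{-2}\|w_t\|_X\big).
\]
The real parts of the characteristic roots exceed $2\kappa$ in modulus. As a function of $y_0$, the weight satisfies $m(y')\le Ce^{2\kappa|y-y'|}m(y)$. At the ends of each subinterval we have $m\ge1$, and the jet of $\partial w$ is $O(k^{-\alpha}\|f\|_Y)$. Integrating each characteristic component in its decaying direction gives \eqref{grad}.

Now multiply $(\cD+\cF)w=f$ by $k^4$, differentiate $j$ times in $t$, and divide by $k^4$. By \eqref{gev}, we get $w^{(j)}=\cR\hat f_j$ with
\[
\|\hat f_j-f^{(j)}\|_Y\le\sum_{l<j}\binom jlC^{j-l}(j-l)!^2\big(\|f^{(l)}\|_Y+\|w^{(l)}\|_X+\|\partial w^{(l)}\|_Y\big).
\]
Apply \eqref{grad} to $w^{(l)}$ with $\varrho=\Lambda^{1/2}(l+1)$. Using \eqref{binom} and $M_{l+1}=\Lambda(l+1)^2M_l$, we obtain
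\[
\sum_{j\le n}\frac{\|\hat f_j-f^{(j)}\|_Y}{M_j}\le C\Lambda^{-1/2}\Big(\gn f_Y+\sum_{j\le n}\frac{\|\hat f_j\|_Y}{M_j}\Big),
\]
with $C$ independent of $n$. On bounded time intervals all these norms are finite by parabolic regularity, and the estimates hold there by causality. For large $\Lambda$ the left side is thus $O(\Lambda^{-1/2})\gn f_Y$, as required.
\end{proof}

The feedback made the problem stable, but it is a force which we must eventually remove. The next result cancels all of it except for a very small high frequency part. Let $\theta(t)=\theta_0(t-T)$, where $\theta_0$ is a Gevrey function with values in $[0,1]$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.

\begin{proposition}\label{linear}
There is $C$ such that the following holds for all large $T$, with $T-T'$ fixed, and all $\Lambda\ge\Lambda(T)$. To each $f$ which vanishes for $t\le T$ and has $\gn f_Y<\infty$, one can associate linearly $w\in X$ and $g\in Z$ with
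\[
\cD w=f+g,\qquad\gn w_X+\gn g_Z\le C\gn f_Y .
\]
Moreover, for some $C_1,c_1>0$, which may depend on $f$, $T$ and $\Lambda$,
\begin{equation}\label{small}
\|g_i^{(j)}(t)\|_{H_i}\le C_1^{j+1}j!^2\exp\big(-c_1\sqrt{k(t)}\big),\qquad j\ge0,\quad t\ge T+1 .
\end{equation}
\end{proposition}

\begin{proof}
\step{1} \emph{A smoothing operator.} Let $\varpi_n(t)=\varpi_0(t-n)$, $n\in\Z$, be a Gevrey partition of unity with $\operatorname{supp}\varpi_0\subset[-1,1]$. Let $\tilde\varpi_n$ be the translates of a Gevrey function which is supported in $[-2,2]$ and equals $1$ on $[-1,1]$. Take an even $\phi\in C_c^\infty(\R)$ equal to $1$ on $[-1,1]$, and define, by means of Fourier multipliers,
\[
\chi\eta=\sum_n\tilde\varpi_n\,\phi\big(D_t/k(n)\big)(\varpi_n\eta).
\]
This operator is bounded and tame, and it enlarges supports by at most $3$. If $\eta$ vanishes for $t\le T$, then
\begin{equation}\label{chi}
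\|\partial_s\chi\eta\|_Z\le Ck(T)^{-3}\|\eta\|_Z .
\end{equation}
If $\gn\eta_Z<\infty$, the Fourier transforms of the functions $\varpi_n\eta$ are uniformly $O(e^{-c|\xi|^{1/2}})$. Since $1-\phi(\xi/k(n))$ vanishes for $|\xi|\le k(n)$, the function $\eta-\chi\eta$ satisfies \eqref{small}.

\step{2} \emph{Inversion at low frequencies.} Consider on $\mathcal U_i$ the matrices
\[
\Phi_i(z)=1-(F_i+z\hat F_i)(\tilde L_i+z\tilde K_i)^{-1}=(L_i+zK_i)(\tilde L_i+z\tilde K_i)^{-1}.
\]
By Lemma \ref{feed}, they are holomorphic for $|z|\le q^{-2}$. Near $|z|=q^{-\alpha}$ they have the holomorphic inverses $1+(F_i+z\hat F_i)(L_i+zK_i)^{-1}$. Truncate the Laurent series of this inverse to the powers $z^j$ with $|j|\le N$, and substitute $\sS$ for $z$. The resulting operators $Q_i$ are bounded uniformly in $N$, and $\Phi_i(\sS)Q_i\to1$ in norm as $N\to\infty$.

Put $Q=\operatorname{diag}(Q_0,Q_1,Q_2)$ and $T'=T-3-N\tau$. For $\eta\in Z$ vanishing when $t\le T$, let
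\[
\mathcal E\eta=\chi\eta-(1-\cF\cR)Q\chi\eta .
\]
Given $\epsilon>0$, take first $N$ and then $T$ large. By \eqref{slow}, \eqref{tri} and \eqref{chi},
\[
\|(\mathcal E\eta)_0\|_\alpha\le\epsilon\|\eta\|_Z,\qquad
\|(\mathcal E\eta)_i\|_\alpha\le C_0\|\eta_0\|_\alpha+\epsilon\|\eta\|_Z\quad(i=1,2),
\]
where $C_0\ge1$ is independent of $\epsilon$. Replace the norm of $Z$ by the equivalent one in which $\|\eta_0\|_\alpha$ has the weight $8C_0$, and fix $\epsilon$ and $N$ so that $\|\mathcal E\|\le1/2$. By Lemma \ref{tame}, $\theta\mathcal E$ is tame. It therefore has norm at most $3/4$ for $\gn\cdot_Z$ when $\Lambda$ is large.

\step{3} \emph{Conclusion.} Solve $\eta=\theta(\mathcal E\eta-\cF\cR f)$ by a Neumann series, and put
\[
w=\cR(f-Q\chi\eta),\qquad g=-Q\chi\eta-\cF w .
\]
Then $\cD w=f+g$ with the stated bound. Also $g=\mathcal E\eta-\cF\cR f-\chi\eta$, which equals $\eta-\chi\eta$ for $t\ge T+1$. Step 1 gives \eqref{small}.
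\end{proof}

\section{Exponential growth}

We can now state and prove the main result.

\begin{theorem}\label{thm}
Let $\ell,\mu,\tau>0$, $\nu\in\R$ and $x_0\in I$. Let $a\in L^\infty(I)$ be real valued, and real analytic in a neighbourhood in $[0,\ell]$ of each of the points $0$, $x_0$ and $\ell$. Consider \eqref{main} with clamped or with hinged boundary conditions. Then there are arbitrarily large numbers $\sigma$ for which this problem has, for a suitable history $v$, a solution $u\in C^\infty([-\tau,\infty);W^{4,\infty}(I))$ such that
\[
c\,e^{3\sigma t}\le\|u(t)\|_{L^1(I)},\qquad\|u(t)\|_{L^\infty(I)}\le Ce^{3\sigma t},\qquad t\ge0,
\]
for some $c,C>0$. As $t\to\infty$, the function $e^{-3\sigma t}u(\cdot,t)$ converges locally uniformly to a negative constant on $(0,x_0)$ and to a positive constant on $(x_0,\ell)$. If $a\in C^\infty([0,\ell])$, then $u\in C^\infty([0,\ell]\times[-\tau,\infty))$.
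\end{theorem}

\begin{proof}
We keep $\mu=1$ and the notation of Section 3. Write
\[
\mathcal Au=u_{xxxx}-\nu u_{xx}+au,\qquad\mathcal M(u)=u_t+\mathcal Au+u(t-\tau)u_x .
\]

\step{1} \emph{A solution up to a small force.} We have
\[
k^{-7}\mathcal M\big(k^3(U+w)\big)=\cD w+\mathsf r+\mathcal N(w),
\]
where
\begin{align*}
\mathsf r&=k^{-4}(\partial_t+3\sigma+a)U-\nu k^{-2}\partial^2U+\big[\partial^4U+q^3U(t-\tau)\partial U\big],\\
\mathcal N(w)&=k^{-4}(3\sigma+a)w-\nu k^{-2}\partial^2w+q^3w(t-\tau)\,\partial w .
\end{align*}
By \eqref{prof}, the bracket vanishes near the points $x_i$. It is exponentially small elsewhere. Thus \eqref{gev} gives $|\partial_t^j\mathsf r|\le C^{j+1}j!^2k^{-2}m$, and so $\gn{\theta\mathsf r}_Y\le Ck(T)^{\alpha-2}$ for large $\Lambda$.

Since $m\ge ck^{-5/4}$, the linear part of $\theta\mathcal N$ is a tame operator from $X$ to $Y$ of norm $O(k(T)^{-3/4})$. By Leibniz' rule and $\binom jlM_lM_{j-l}\le M_j$, its bilinear part has norm $O(k(T)^{5/4-\alpha})$ for $\gn\cdot$.

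Recall that $3/2<\alpha<2$, and let $w=w(f)$ be given by Proposition \ref{linear}. If we take first $T$ and then $\Lambda$ large, the map $f\mapsto-\theta(\mathsf r+\mathcal N(w))$ is a contraction of the ball $\gn f_Y\le1$ of functions vanishing for $t\le T$. Its fixed point yields
\begin{equation}\label{weq}
\cD w=-\theta\big(\mathsf r+\mathcal N(w)\big)+g,\qquad\gn w_X+\gn g_Z\le C .
\end{equation}
Hence $\tilde u=k^3(U+w)$ satisfies the boundary conditions, and $\mathcal M(\tilde u)=\tilde g:=k^7g$ for $t\ge T+1$. From now on $T$ and $\Lambda$ are fixed.

\step{2} \emph{High derivatives near the points $x_i$.} Let $\mathcal O$ be a compact neighbourhood of $\{x_0,x_1,x_2\}$ in $[0,\ell]$ on which $a$ is analytic and the $\zeta_i$ are locally constant. Equation \eqref{weq} expresses $w_{xxxx}$ as a polynomial of degree two in $w_t$, $w$, $w_x$, $w_{xx}$ and $w(t-\tau)$. On $\mathcal O\times[0,n\tau]$ we have $k\le q^{-n}$, and the derivatives of order at most $5n+1$ of the coefficients of this polynomial are bounded by $e^{Cn^2}$.

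Let $N_l$ be the supremum on this set of $1+|\partial_x^{l'}\partial_t^jw|$, over $l'\le l$ and $l'+j\le5n+1$. Then $N_3\le e^{Cn^2}$ by \eqref{weq}. Differentiating the equation gives $N_{l+1}\le e^{Cn^2}N_l^2$ for $l\ge3$. So $\tilde u$ is smooth for $x\in\mathcal O$, and
\begin{equation}\label{crude}
|\partial_x^l\partial_t^j\tilde u|\le\exp(Cn^232^n)\qquad\text{on }\mathcal O\times[0,n\tau],\quad l+j\le5n+1 .
\end{equation}
If $a$ is smooth, the same induction shows that $\tilde u$ is smooth for all $x\in[0,\ell]$.

\step{3} \emph{Removal of the force.} We have
\[
\mathcal M(\tilde u+z)=\tilde g+z_t+\mathcal Az+\tilde u(t-\tau)z_x+(\tilde u_x+z_x)\,z(t-\tau).
\]
For a large $T_1$, let
\[
\Sigma=\{(x,t):\ t\ge T_1,\ y_i\in\Gamma_i\text{ for some }i\}.
\]
The support of $\tilde g$ is contained in the sets $r_0\le|y_i|\le r_1$, for some $0<r_0<r_1$ with $qr<r_1<r$. For $t\ge T_1$, put $z(x,t-\tau)=0$ if $(x,t)\notin\Sigma$, and
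\begin{equation}\label{back}
z(x,t-\tau)=-\frac{\tilde g+z_t+\mathcal Az+\tilde u(t-\tau)z_x}{\tilde u_x+z_x}(x,t)\qquad\text{if }(x,t)\in\Sigma .
\end{equation}
Since $|y_i|$ is divided by $q$ when $t$ increases by $\tau$, this is a finite backward recursion for each $x$. The numerator vanishes for $r_1<|y_i|<r$, so the two definitions fit together smoothly. We must check that the denominator does not vanish, and control $z$ as $x\to x_i$.

Fix $(x,t)\in\Sigma$ with $y_i\in\Gamma_i$, and let $n$ be the least integer with $q^{-n}|x-x_i|\ge r$. Then $|x-x_i|\asymp q^n$ and $n\tau>t\ge T_1$. At most $n$ of the points $(x,t+j\tau)$, $j\ge0$, belong to $\Sigma$, and \eqref{crude} holds at all of them. At these points
\[
|\tilde u_x|=k^4|V_i'(y_i)+\partial w|\ge c|x-x_i|\ge c'q^n .
\]
Here we used the choice of $r$, the bound $|\partial w|\le Ck^{-\alpha}$ and, at a clamped end, $|\partial w|\le Ck^{-\alpha}|y_i|$.

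Measure a function at a point by
\[
|f|_l=\sum_{j+j'\le l}\frac{|\partial_x^j\partial_t^{j'}f|}{j!\,j'!}.
\]
This seminorm is submultiplicative, and $|1/f|_l\le\sum_{j\le l}|f|_l^j/|f|^{j+1}$. On the support of $\tilde g$ we have $k\ge r_0/|x-x_i|\ge cq^{-n}$. Since $q\le2^{-12}$, estimate \eqref{small} gives
\[
|\tilde g|_{5n}\le\exp(Cn^2-c\,64^n)
\]
at all our points. Suppose that $l+4\le5n$ and that $|z|_{l+4}\le c'q^n/2$ at one of these points $(x,t')$. Then the denominator in \eqref{back} is at least $c'q^n/2$ in modulus, and \eqref{crude} yields
\[
|z|_l(x,t'-\tau)\le\exp(Cn^332^n)\,\big(|z|_{l+4}+|\tilde g|_l\big)(x,t').
\]
Start with the order $5n$ at the first point outside $\Sigma$, near which $z$ vanishes, and iterate at most $n$ times. We obtain
\begin{equation}\label{flat}
|z|_n(x,t-\tau)\le\exp\big(Cn^432^n-c\,64^n\big).
\end{equation}
The same bound holds at every intermediate step, for the order reached at that step. If $T_1$, and hence $n$, is large, it is smaller than $c'q^n/2$, so the induction closes.

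Thus $z$ is well defined and smooth for $x\ne x_i$. Since $n\to\infty$ as $x\to x_i$, \eqref{flat} shows that $z$ is smooth and bounded on $[0,\ell]\times[T_1-\tau,\infty)$, and that it vanishes to infinite order at $x=x_i$.

\step{4} \emph{Conclusion.} The function $u=\tilde u+z$ satisfies the boundary conditions, and $\mathcal M(u)=0$ for $t\ge T_1$. Its regularity follows from \eqref{weq} and Steps 2 and 3. Uniformly in $x$,
\[
u(x,t)=k^3\Big(\sum_{i=0}^2\zeta_i(x)V_i\big(k(x-x_i)\big)+O(k^{-3/2})\Big).
\]
After translating time by a large enough $T_1$, this gives the bounds and the limits in the statement. Finally, $\sigma=\tau^{-1}\log(1/q)$ can be taken arbitrarily large by Proposition \ref{profiles}.
\end{proof}

\begin{corollary}\label{cor}
Let $\nu>0$ and $\mu,\tau\ge0$, and let $a\ge0$ be as in Theorem \ref{thm}. When $\mu=0$, keep only the boundary condition $u=0$ and consider continuous histories. Then every solution of \eqref{main} tends to zero in $L^2(I)$ if and only if $\mu\tau=0$. If $\mu\tau>0$, there is no bounded absorbing set, and hence no compact global attractor.
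\end{corollary}

\begin{proof}
The case $\mu\tau>0$ follows from Theorem \ref{thm}. If $\tau=0$, the energy identity gives $\|u(t)\|_{L^2}\le e^{-\nu\pi^2t/\ell^2}\|u(0)\|_{L^2}$.

If $\mu=0$, the maximum principle, applied on successive intervals of length $\tau$, gives $|u|\le M:=\sup|v|$. Put $\lambda=(M+1)/\nu$ and $\gamma=\lambda e^{-\lambda\ell}/2$. Then $Me^{-\gamma t}(2e^{\lambda\ell}-e^{\lambda x})$ is a supersolution for every drift bounded by $M$, so it dominates $|u|$.
\end{proof}

\begin{remark}
(i) Theorem \ref{thm} covers $a=0$, every piecewise constant damping, and the examples $c_0$, $b_0+x$ and $b_0+\sin(\pi x/\ell)$ of \cite[Remark 3.3]{acs}. The solutions are strong, so in the clamped case they are the mild solutions of \cite{acs}. In particular, the threshold $\hat\tau$ in \cite[Theorem 3.2]{acs} cannot be chosen independently of the history.

(ii) If $a$ is constant, the odd extension of a hinged solution is a $2\ell$-periodic solution on the line. With $\ell=1/2$, $\mu=1$, $\nu=-1$ and $a=1$, we obtain exponentially growing solutions of the delayed Kuramoto--Sivashinsky problem of \cite{zhu} for every $\tau>0$.

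(iii) The histories constructed here are large and specially chosen. We do not claim that the growth persists under perturbations of the history.
\end{remark}

\section{Conclusion}

For $\nu>0$ and $a\geq0$, delayed convection and fourth order dissipation are each compatible with the decay of all solutions. Together they produce exponentially growing solutions, for every positive delay and every bounded damping which is analytic near the endpoints and near one interior point. A stability theorem for \eqref{main} with such a damping must therefore restrict the data.

It remains open whether an open set of histories leads to unbounded solutions, whether \eqref{main} has nonzero time-periodic solutions when $\nu>0$ and $a\geq0$, and whether the local analyticity of $a$ can be dispensed with.

\end{document}
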